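# BEYOND HOLDOUT RESIDUALS: EXPONENTIALLY HIDDEN ERRORS AND POLYNOMIAL AUDITS FOR NEURAL JKO

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A residual that vanishes on a fresh sample does not certify a Jordan–Kinderlehrer–Otto (JKO) step, even when the transport is nearly an isometry. We construct smooth convex transports that produce the wrong law but solve the optimality equation exactly outside a set of exponentially small probability. For the Gaussian equilibrium problem in dimension $d$, with Jacobians within $\varepsilon$ of the identity, detecting a unit Wasserstein error takes $\exp\{(\varepsilon^2/8+O(\varepsilon^3))d\}$ adaptive residual evaluations. We prove both the lower and the upper bound. A different certificate avoids this cost by integrating by parts in an auxiliary noise variable. It bounds the unrestricted JKO gap with polynomially many evaluations of the map and its Jacobian. It allows convex interactions and needs no third derivatives, upper curvature bound, or log-concavity of the source. Every sufficiently accurate step passes, under a condition on the source that accurate steps reproduce.

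## 1 INTRODUCTION

A JKO step (Jordan et al., 1998) advances a law $\mu$ by minimizing

$$\mathcal J(\nu)=\mathcal F(\nu)+\frac{W_2^2(\nu,\mu)}{2h}.\tag{1}$$

Anonymous (2027), cited below as [A], certifies a proposed step $T=\nabla u$ by the $L^2(\mu)$ norm of a residual. That residual contains third derivatives of $u$, and its generic deterministic audit has exponential cost in the dimension. If those derivatives and the source score have known polynomial bounds, ordinary Monte Carlo can estimate the norm. Without global information, [A, Theorem 4] rules out certification from finitely many evaluations, using maps of unbounded slope and amplitude.

An intermediate case remains, since an architecture can enforce curvature bounds without controlling third derivatives. We ask: *if a step is known to be well conditioned, at how many points must its optimality equation be checked before the step can be trusted?*

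The answer is exponentially many, and we determine the exponent to leading order for near-isometries. The lower bound uses a stopped martingale of Hessians. The upper bound tests the equation against a measure roughly halfway between the proposal and the solution. We then show that an auditor who compares nearby evaluations of the map needs only polynomially many queries.

**Related work.** Chatterjee & Diaconis (2018) give a finite-space example in which importance weights appear constant although sampling has not converged. Our construction produces this behavior for Gaussian problems and near-isometric Brenier maps. Huggins et al. (2020) bound variational errors through population divergences. Hu (2026) gives a dimension-independent certificate for a sampler restricted to a high-probability core. Chazal et al. (2026) construct a computable discrepancy that controls convergence. The primal–dual bound of Seo et al. (2026) requires global dual feasibility. We know of no earlier threshold for residual audits, and no polynomial audit of the JKO gap without third-derivative bounds.

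The tools have precedents. Prescribing derivatives outside a small set goes back to Alberti (1991). Realizing matrix martingales, or *laminates*, as derivatives is standard in convex integration (Conti et al., 2005; Astala et al., 2008; Liu & Malý, 2016). Our stopping rule imitates the classical hitting-time example for the sharpness of Novikov's criterion. The polynomial audit uses the supporting-inequality argument of [A], the idea behind denoising score matching (Vincent, 2011), and the use of a simulated latent variable as an exact posterior sample (Grosse et al., 2015).

## 2 SETTING: A SCALAR RESIDUAL, NOT ONLY ITS GRADIENT

Let

$$\mathcal F(\nu)=\operatorname{Ent}(\nu)+\int V\,d\nu+\frac12\iint W(x-y)\,d\nu(x)\,d\nu(y),$$

where $\operatorname{Ent}(\rho\,dx)=\int\rho\log\rho$. The functions $V,W\in C^2$ have bounded Hessians, $\nabla^2V\succeq\lambda I$ with $\lambda\ge0$, and $W$ is even and convex. Put $\alpha=\lambda+1/h$. The source $\mu=\rho\,dx$ has a positive continuous density, finite entropy, and finite second moment.

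A *candidate* is a map $T=\nabla u$ of at most linear growth, with $u\in C^2$ and $K=D^2u$ uniformly positive definite. Its gap is $g=\mathcal J(T_\#\mu)-\mathcal J(\nu^\star)$, where $\nu^\star$ is the unique minimizer. We use the classical inequality (Ambrosio et al., 2008, Theorem 4.1.2)

$$\mathcal J(\eta)-\mathcal J(\nu^\star)\ge\frac\alpha2W_2^2(\eta,\nu^\star).\tag{2}$$

For smooth data, the residual of [A] is

$$r=b+K^{-1}\nabla(\log\rho-\log\det K),\qquad b=\nabla(V+W*T_\#\mu)(T)+\frac{T-x}{h}.$$

The certificate of [A, Theorem 1] is $g\le\|r\|_{L^2(\mu)}^2/(2\alpha)$. Define the *scalar residual*

$$\Phi[u]=\log\rho-\log\det K+(V+W*T_\#\mu)(T)+\frac{u-x\cdot T+|T|^2/2}{h}.\tag{3}$$

Differentiation gives $\nabla\Phi[u]=Kr$, so the optimality equation says that $\Phi[u]$ is constant. An auditor who sees $\Phi$ as well as $r$ can check that the same constant appears at every point.

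## 3 AN EXACT SOLUTION OUTSIDE AN EXPONENTIALLY SMALL SET

Fix $0<m<1<M$. Put $p=(M-1)/(M-m)$, so that $pm+(1-p)M=1$. Define

$$\mathsf k(a)=a\log\frac ap+(1-a)\log\frac{1-a}{1-p},$$

$$c_-=\mathsf k\Big(\frac{\log M}{\log(M/m)}\Big),\qquad c_+=\mathsf k\Big(\frac{p(1-m)}{\log(1/m)}\Big).\tag{4}$$

Both constants are positive.

**Theorem 1 (Hidden errors).** *Let $V,W,\log\rho$ and a candidate potential $u_0$ be smooth, with each derivative of $W$ of order at least two bounded. For $\theta\in\mathbb R$ and $L>0$, let $F=\{\theta-L\le\Phi[u_0]\le\theta\}$. For every Borel probability measure $\omega$ and every $\delta>0$, there are $u\in u_0+C_c^\infty$ and an open set $O$ such that*

$$mD^2u_0\preceq D^2u\preceq MD^2u_0,\qquad \|\nabla u-\nabla u_0\|_\infty\le\delta,$$

$$\Phi[u]\equiv\theta\ \text{ on }O,\qquad \omega(F\setminus O)\le e^{L-c_-d}.\tag{5}$$

The output law moves by at most $\delta$ in $W_2$, so an inaccurate proposal stays inaccurate. The measure $\omega$ can be the source or any other validation distribution.

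*Proof mechanism.* Multiply the Hessian eigenvalues, one at a time, by mean-one factors $m$ or $M$. The mean Hessian is unchanged, while the log-determinant drifts downward. Stop when the determinant reaches the value required by the equation. The probability of using all $d$ eigenvalues without stopping is exponentially small. Fine oscillations realize this process in space, and a local elliptic correction makes the equation exact. Appendix A gives the proof. □

The proof is unchanged if the $1/h$ term is deleted from (3). For $W=0$, $e^{-\Phi}$ is then the importance weight of a normalizing flow with target $e^{-V}$. A wrong, well-conditioned flow can therefore show a perfect effective sample size on exponentially many draws.

## 4 A RESIDUAL-AUDIT MODEL AND ITS EXPONENTIAL THRESHOLD

Take $\mu=\gamma_d=N(0,I_d)$, $V(y)=|y|^2/2$ and $W=0$, with $h$ fixed. This is the multidimensional version of the test problem in [A, Theorem 4]. Its exact step is the identity. Let $\mathcal U_d$ consist of smooth potentials with bounded third derivatives such that

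$$mI\preceq D^2u\preceq MI,\qquad |\nabla u(x)-x|\le2 .$$

No common bound on the third derivatives is imposed.

A *residual audit* is a randomized algorithm that adaptively chooses points and receives the values and all derivatives of $\Phi[u]$ and $r$ there. It must accept each exact potential with probability at least $2/3$. It must accept with probability at most $1/3$ whenever $u\in\mathcal U_d$ and $W_2(T_\#\gamma_d,\gamma_d)\ge1$. Let $N_d$ be the smallest query budget of such an audit.

**Theorem 2 (Residual-audit threshold).**

$$c_-\le\liminf_{d\to\infty}\frac{\log N_d}{d}\le\limsup_{d\to\infty}\frac{\log N_d}{d}\le c_+.\tag{6}$$

Taylor expansion gives $c_\pm=\varepsilon^2/8+O(\varepsilon^3)$ for $m=1-\varepsilon$ and $M=1+\varepsilon$. For each fixed $m$, the ratio $c_+/c_-$ tends to one as $M\downarrow1$. At $(m,M)=(1/2,3/2)$, the constants are approximately $0.0347$ and $0.0393$.

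The upper bound rests on a certificate that tolerates an exceptional set.

**Proposition 3 (Rigidity).** *Fix $c>c_+$. If $u\in\mathcal U_d$, $\theta\in\mathbb R$, $0\le\tau\le1$, and $\gamma_d(|\Phi[u]-\theta|>\tau)\le e^{-cd}$, then $g\le2\tau+o(1)$ as $d\to\infty$, uniformly in $u,\theta,\tau$.*

*Proof mechanism.* After normalization, the Gaussian mean of $\Phi$ equals the gap. Convexity of a partition function makes its mean nonpositive under a tilted measure. A determinant estimate shows that the tilt cannot concentrate on a set of Gaussian measure $e^{-cd}$. The two means therefore differ by at most $2\tau+o(1)$. Appendix B proves both results. □

## 5 A SECOND CERTIFICATE THAT DIFFERENTIATES THE NOISE

Return to a general source and let $X\sim\mu$. Say that a step has *size* $P\ge2$ if

$$d,\ h,\ 1/h,\ |\nabla V(0)|,\ \|\nabla^2V\|_\infty,\ \|\nabla^2W\|_\infty,\ \|X\|_{L^4}\le P,$$

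$$|\log\rho(x)|\le P(1+|x|^2),\qquad K\succeq I/P,\qquad |T(x)|\le P(1+|x|).\tag{7}$$

For an independent $Z\sim\gamma_d$ and $0<\sigma\le1$, put

$$Y=X+\sigma Z,\qquad \xi=b(X)-\frac{K(X)^{-1}Z}{\sigma}-\frac{\sigma Z}{h},\qquad \Delta=\mathbb E\log\frac{\rho(X)}{\rho(Y)}.\tag{8}$$

Let $\mu_\sigma=\rho_\sigma\,dy$ be the law of $Y$. For $f\in L^2(\mu_\sigma;\mathbb R^d)$ define

$$\mathcal Q(f)=d+\mathbb E\Big[\xi\cdot(f(Y)-T(X))+\frac\alpha2|f(Y)-T(X)|^2\Big],$$

and set $G_\sigma=\Delta-\min_f\mathcal Q(f)$.

**Theorem 4 (Noisy certificate).** *For a universal constant $C$, every step of size $P$ satisfies*

$$g\le G_\sigma\le\Delta+\frac{\sigma^2d}{2h}+\frac{P^Cg^{1/4}}{\sigma^2}.\tag{9}$$

*If the hypotheses of [A, Theorem 1] also hold, the last term can be replaced by $\|r\|^2_{L^2(\mu)}/(2\alpha)$.*

*Proof mechanism.* Represent a competitor by its Brenier map from $\mu_\sigma$, and compare its Jacobian at $Y$ with $K(X)$. Conditionally on $X$, the latter matrix is constant. Integration by parts in $Z$ therefore differentiates neither $K$ nor $\rho$. Conversely, a large certificate supplies a smooth descent direction and hence a positive gap. See Appendix C. □

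## 6 A POLYNOMIAL AUDIT AND ITS GUARANTEES

A query now returns a sample from $\mu$, a value of $\rho$ up to a fixed factor, or a value of $T$, $K$, $\nabla V$ or $\nabla W$. The candidate is frozen before sampling.

**Algorithm 1: one round of the audit**

1. Draw independent $X_1\sim\mu$ and $Z_1,\dots,Z_n\sim\gamma_d$. Set $Y=X_1+\sigma Z_1$ and $X_i=Y-\sigma Z_i$.
2. Set $w_i=\rho(X_i)/\sum_j\rho(X_j)$.
3. Evaluate $\xi$ at each $(X_i,Z_i)$, replacing the interaction integral by an average over $n$ further independent samples from $\mu$. Call the result $\hat\xi_i$.
4. Put $\hat q_i=T(X_i)-\hat\xi_i/\alpha$ and $\bar q=\sum_iw_i\hat q_i$. Return

$$\Gamma=\log\frac{\rho(X_1)}{\rho(Y)}-d+\sum_iw_i\Big[\frac{|\hat\xi_i|^2}{2\alpha}-\frac\alpha2|\hat q_i-\bar q|^2\Big].$$

The audit outputs $U$, a median of block means of independent rounds plus $\varepsilon/4$.

Call a source *$\delta$-regular* if it is within total variation distance $\delta$ of a positive probability density $\pi$ for which $\log\pi+2P|x|^2$ is convex. For example, every mixture of unit-covariance Gaussians is $0$-regular.

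**Theorem 5 (Polynomial soundness and completeness).** *There is a universal $C$ with the following property. Given $P$ and $\varepsilon,\beta\in(0,1/2]$, the audit can be run with $(P/\varepsilon)^C\log(1/\beta)$ queries and arithmetic operations. For each step of size $P$, with probability at least $1-\beta$:*

1. *$U\ge g$.*
2. *If the source is $(\varepsilon/P)^C$-regular and $g\le(\varepsilon/P)^C$, then $U\le\varepsilon$.*
3. *If the source is $(\varepsilon/P)^C$-regular and the hypotheses of [A, Theorem 1] hold, then $U\le\|r\|^2_{L^2(\mu)}/(2\alpha)+\varepsilon$.*

*Proof mechanism.* Minimizing $\mathcal Q$ is a regression problem. Step 4 fits the regression on the points used to score it, which can only raise the expected certificate. Regularity is needed only to make that bias small. See Appendix D. □

The maps in Theorem 2 have size $O(d)$ and a $0$-regular source. Thus the two kinds of audit are exponentially separated on the same instances. Part 2 requires only a small objective gap, whereas the termination result [A, Theorem 6] assumes convergence of derivatives and residuals.

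**Proposition 6 (Successive steps and physical time).** *Let $\mu_{k+1}=(T_k)_\#\mu_k$, $0\le k<N$, be steps of size $P$, duration $h$, and gaps $g_k$. Then $\mu_{k+1}$ is $P\sqrt{g_k}$-regular. The gradient flow $\bar\rho$ of $\mathcal F$ starting at $\mu_0$ satisfies*

$$W_2(\mu_N,\bar\rho(Nh))\le\sqrt{2h\Big[\mathcal F(\mu_0)-\mathcal F(\mu_N)+\sum_kg_k\Big]}+\sum_k\sqrt{2hg_k}.\tag{10}$$

Starting from a regular law, every step of a sufficiently accurate trajectory therefore passes its audit. With probability at least $1-N\beta$, the outputs $U_k$ can replace the gaps in (10). The remaining energy difference is an explicit expectation along the computed maps. Estimate (10) follows the method of Nochetto et al. (2000) and Ambrosio et al. (2008); see also Di Marino et al. (2025). What is added here is the ability to audit its gaps at polynomial cost.

## 7 SCOPE AND CONCLUSION

For well-conditioned steps, checking the optimality equation pointwise can require exponentially many queries, while certification requires only polynomially many. The lower bound concerns residual audits and worst-case maps. It does not assert that training produces such maps. The matching upper bound is proved for the Gaussian problem, and the exact exponent between $c_-$ and $c_+$ remains open.

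The exponents in the polynomial audit are large and unoptimized. Its model assumes exact arithmetic and source-density evaluations, which require inverse passes for a composed flow. The energies have bounded Hessians, so the quartic examples of [A] are not covered.

## AI USE STATEMENT

This paper, including its proofs, was produced by an AI system. The proofs have not been machine-checked.

## REFERENCES

G. Alberti. A Lusin type theorem for gradients. *J. Funct. Anal.*, 100:110–118, 1991.

L. Ambrosio, N. Gigli, and G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser, second edition, 2008.

Anonymous [A]. Beyond training loss: Full-space certificates for neural JKO and Wasserstein evolution. Submitted to ICLR 2027.

K. Astala, D. Faraco, and L. Székelyhidi Jr. Convex integration and the $L^p$ theory of elliptic equations. *Ann. Sc. Norm. Super. Pisa*, 7:1–50, 2008.

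S. Chatterjee and P. Diaconis. The sample size required in importance sampling. *Ann. Appl. Probab.*, 28:1099–1135, 2018.

C. Chazal, H. Kanagawa, Z. Shen, A. Korba, and C. J. Oates. A computable measure of suboptimality for entropy-regularised variational objectives. arXiv:2509.10393, 2026.

S. Conti, D. Faraco, F. Maggi, and S. Müller. Rank-one convex functions on $2\times2$ symmetric matrices and laminates on rank-three lines. *Calc. Var.*, 24:479–493, 2005.

S. Di Marino, E. Naldi, and S. Villa. Inexact JKO and proximal-gradient algorithms in the Wasserstein space. arXiv:2505.23517, 2025.

D. Gilbarg and N. S. Trudinger. *Elliptic Partial Differential Equations of Second Order*. Springer, 2001.

R. B. Grosse, Z. Ghahramani, and R. P. Adams. Sandwiching the marginal likelihood using bidirectional Monte Carlo. arXiv:1511.02543, 2015.

J. Hu. Self-certifying transport MCMC via dual spectral-gap certificates. arXiv:2605.30722, 2026.

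J. H. Huggins, M. Kasprzak, T. Campbell, and T. Broderick. Validated variational inference via practical posterior error bounds. *AISTATS*, 2020.

R. Jordan, D. Kinderlehrer, and F. Otto. The variational formulation of the Fokker–Planck equation. *SIAM J. Math. Anal.*, 29:1–17, 1998.

Z. Liu and J. Malý. A strictly convex Sobolev function with null Hessian minors. *Calc. Var.*, 55:58, 2016.

R. J. McCann. A convexity principle for interacting gases. *Adv. Math.*, 128:153–179, 1997.

R. H. Nochetto, G. Savaré, and C. Verdi. A posteriori error estimates for variable time-step discretizations of nonlinear evolution equations. *Comm. Pure Appl. Math.*, 53:525–589, 2000.

G. Seo, C. Kim, H. Son, and H. J. Hwang. A neural JKO scheme for Hellinger–Kantorovich gradient flows via Monge-growth pairs. arXiv:2610.07602, 2026.

P. Vincent. A connection between score matching and denoising autoencoders. *Neural Comput.*, 23:1661–1674, 2011.

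## SUPPLEMENTARY THEORY: READING MAP

Appendices A–B are independent of Appendices C–E.

| Section | Content | Result |
|---|---|---|
| A | Stopped laminates and exact correction | Theorem 1 |
| B | The Gaussian threshold | Theorem 2, Proposition 3 |
| C | Noisy support and descent | Theorem 4 |
| D | Bias and variance of the audit | Theorem 5 |
| E | Successive steps | Proposition 6 |

## A STOPPED LAMINATES AND EXACT CORRECTION

### A.1 A martingale of Hessians

The function $\varphi(s)=pm^s+(1-p)M^s$ is strictly convex and equals one at $s=0,1$. Fix its minimizer $s\in(0,1)$. The weight $a=pm^s/\varphi(s)$ satisfies $a\log m+(1-a)\log M=0$. Hence $\varphi(s)=e^{-\mathsf k(a)}=e^{-c_-}$.

Since $s<1$, we can choose $m<m'<1<M'<M$ and $\delta'>0$ so that, with $p'=(M'-1)/(M'-m')$,

$$\eta:=e^{sL}\big(p'm'^s+(1-p')M'^s\big)^d\quad\text{satisfies}\quad\eta+2\delta'<e^{L-c_-d}.$$

Fix $x_0\in F$. Put $K_0=D^2u_0(x_0)$ and $\varrho_0=\exp(\Phi[u_0](x_0)-\theta)\in[e^{-L},1]$. Build a finite tree of matrices with root $K_0$, all diagonal in one orthonormal eigenbasis of $K_0$. For a node $A$, write $\varrho=\det A/\det K_0$.

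If $\varrho=\varrho_0$, the node is a *good leaf*. A node at depth $i-1<d$ with $\varrho>\varrho_0$ has two children, obtained by multiplying its $i$th eigenvalue by $M'$ or by $\max\{m',\varrho_0/\varrho\}$. Give them the weights that make their average $A$. Every node lies between $m'K_0$ and $M'K_0$.

A path that reaches no good leaf uses $d$ factors from $\{m',M'\}$, with product greater than $\varrho_0$. Its downward steps have weight $p'$, and its upward steps have weight at most $1-p'$. Let $\kappa_i$ be independent, equal to $m'$ with probability $p'$ and to $M'$ otherwise. The total weight of these paths is at most

$$\Pr\Big(\prod_i\kappa_i>\varrho_0\Big)\le\varrho_0^{-s}(\mathbb E\kappa_1^s)^d\le\eta .$$

### A.2 Realization in a cube

Let $\mathcal K=\{A:mK_0\prec A\prec MK_0\}$. Consider a node $A$ with children $A+a_\pm ee^T$, and a bounded open set $\Omega$. Mollify a periodic mean-zero step function with values $a_\pm$, and integrate twice. This gives a smooth periodic $f$ with $f''\in[a_-,a_+]$, where $f''=a_\pm$ on open intervals whose relative lengths are arbitrarily close to the two weights.

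Take $\chi\in C_c^\infty(\Omega;[0,1])$ equal to one on an open set of nearly full measure. Then

$$D^2\big[\chi(z)j^{-2}f(je\cdot z)\big]=\chi(z)f''(je\cdot z)\,ee^T+O(1/j).$$

For large $j$, adding this matrix to $A$ keeps it in $\mathcal K$. The sum equals each child on an open set whose relative measure is arbitrarily close to that child's weight.

Repeat inside these open sets, starting from $Q=(0,1)^d$. After finitely many steps we obtain $w\in C_c^\infty(Q)$ such that $K_0+D^2w$ ranges in a compact subset of $\mathcal K$. It is locally equal to a good leaf on an open set of measure greater than $1-\eta-\delta'$.

By Vitali's theorem, choose finitely many disjoint closed balls $B_l$ in that set, and smaller concentric open balls whose union $G$ still satisfies $|G|>1-\eta-\delta'$. On $B_l$, the matrix $K_0+D^2w$ is a constant good leaf $K_l$.

### A.3 Solving the equation exactly

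For a bounded continuous vector field $\tau$, let $\Phi_\tau$ be (3) with the interaction potential frozen at $W*(\nabla u_0+\tau)_\#\mu$. This is a local operator. Its coefficients are smooth and depend continuously on $\tau$ in every $C^k_{\rm loc}$ topology.

For $v\in C^{2,1/2}(B_l)$ vanishing on the boundary, define

$$\mathcal N(x,\epsilon,\tau,v)(z)=\Phi_\tau\Big[u_0+\epsilon^2(w+v)\Big(\frac{\cdot-x}{\epsilon}\Big)\Big](x+\epsilon z)-\theta .$$

The perturbation changes the value, gradient and Hessian by $\epsilon^2(w+v)$, $\epsilon\nabla(w+v)$ and $D^2(w+v)$. Thus $\mathcal N$ and its derivative in $v$ extend continuously to $\epsilon=0$, with values in $C^{1/2}(B_l)$. The choice of $\varrho_0$ gives $\mathcal N(x_0,0,0,0)=0$.

The derivative in $v$ at that point is $-\operatorname{tr}(K_l^{-1}D^2v)$. This constant-coefficient Dirichlet operator is an isomorphism (Gilbarg & Trudinger, 2001, Theorem 6.14). The implicit function theorem gives solutions $v_l$ of $\mathcal N=0$ for $(x,\epsilon,\tau)$ near $(x_0,0,0)$. They depend continuously on these parameters and vanish at $(x_0,0,0)$. Interior elliptic regularity makes them smooth inside $B_l$.

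Multiply each $v_l$ by a fixed cutoff supported inside $B_l$ and equal to one on the smaller ball. We obtain a ball $N$ around $x_0$ with the following property. For $x\in N$ and sufficiently small $\epsilon$ and $\|\tau\|_\infty$, there is a smooth perturbation of $u_0$, compactly supported in $x+\epsilon Q$, that achieves $\Phi_\tau=\theta$ on $x+\epsilon G$. Its gradient is $O(\epsilon)$, and it satisfies the curvature bounds of Theorem 1. Call this construction a *template*.

### A.4 Assembly and the interaction

Choose a compact $F'\subset F$ with $\omega(F\setminus F')\le\delta'$. Cover it by finitely many template balls $N_j$, with radii chosen so that $\omega(\partial N_j)=0$. The disjoint open sets $O_j=N_j\setminus\bigcup_{i<j}\overline N_i$ cover $F'$ up to an $\omega$-null set. Choose $\delta_0\le\delta$ so that all these templates apply for $\|\tau\|_\infty\le\delta_0$ and small $\epsilon$.

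Shift a cubical grid of mesh $\epsilon$ uniformly at random. Apply template $j$ in each cell whose closure lies in $O_j$. Let $O$ be the union of the resulting copies of the sets $G_j$. For small $\epsilon$, any fixed point of $O_j$ belongs to $O$ with probability $|G_j|$. Fubini's theorem and dominated convergence give

$$\limsup_{\epsilon\downarrow0}\mathbb E\,\omega(F\setminus O)\le\eta+2\delta'.$$

Fix a grid satisfying the measure bound in (5), fine enough that all perturbations have gradient at most $\delta_0$. The set $O$ does not depend on $\tau$.

Call the assembled potential $u_\tau$. The map $\tau\mapsto\nabla(u_\tau-u_0)$ sends the closed $\delta_0$-ball of bounded continuous fields continuously into itself. Its image has a common compact support and bounded $C^1$ norm, so is relatively compact. Schauder's theorem gives a fixed point. There, $\Phi[u_\tau]=\Phi_\tau[u_\tau]=\theta$ on $O$. This proves Theorem 1. □

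## B THE GAUSSIAN THRESHOLD

### B.1 The lower bound

Fix a small $\varepsilon>0$. Choose $\varphi\in C_c^\infty(\mathbb R)$ with $|\varphi'|\le3/2$, $|\varphi''|\le\varepsilon$ and $\int\varphi'\,d\gamma_1\ge5/4$. Let $u_0=|x|^2/2+\varphi(x_1)+a$. Its scalar residual is a constant plus a bounded function of $x_1$ that does not depend on $d$. Choose $a$ so that $-L\le\Phi[u_0]\le0$, with $L$ independent of $d$.

One exact potential has $\Phi\equiv0$. Run an $N$-query audit on it, padding the queries if necessary. Let $\omega$ be the average of the laws of the query points. Apply Theorem 1 with $\theta=0$, $\delta=1/4$ and curvature factors $m/(1-\varepsilon)$, $M/(1+\varepsilon)$. Write $c'$ for the corresponding value of $c_-$.

The resulting $u$ belongs to $\mathcal U_d$. Its output has first-coordinate mean at least one, so its Wasserstein error is at least one. Using the same random seed, the audit receives identical answers on the two potentials unless its exact-potential run queries outside $O$. Hence

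$$1/3\le N\omega(O^c)\le Ne^{L-c'd}.$$

Let $d\to\infty$ and then $\varepsilon\downarrow0$.

### B.2 A tilted mean with the opposite sign

We now prove Proposition 3. Expectations are Gaussian, and constants may depend on $c,m,M,h$. Write $u=|x|^2/2+w$. After shifting $\theta$, we may assume $\mathbb Ew=0$ and identify $\Phi[u]$ with $\Phi_1$, where

$$\Phi_t=-\log\det(I+tD^2w)+t\Big(x\cdot\nabla w+\frac wh\Big)+\frac\alpha2t^2|\nabla w|^2,\qquad 0\le t\le1 .$$

The entropy change of variables gives $g=\mathbb E\Phi_1$. Since $|w(x)|\le2(|x|+\sqrt d)$, both $|\Phi_t|$ and $|\partial_t\Phi_t|$ are at most $C(d+|x|)$.

Let $\mathcal Z(t)=\mathbb Ee^{-\Phi_t}$. Substituting $y=x+t\nabla w(x)$ gives

$$\mathcal Z(t)=\int e^{-\psi_t(y)/h}\,d\gamma_d(y),\qquad \psi_t(y)=\min_x\Big\{tw(x)+\frac{|x-y|^2}{2}\Big\}.$$

The function $\psi_t$ is concave in $t$, so $\mathcal Z$ is convex. Also $\psi_t\le tw$, so Jensen's inequality gives $\mathcal Z(t)\ge1=\mathcal Z(0)$. Therefore $\mathcal Z'(t)\ge0$ on $(0,1)$.

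The logarithmic mean $\mathsf L(\kappa)=(\kappa-1)/\log\kappa=\int_0^1\kappa^s\,ds$ is concave. Fix $t$ to be the slope of its chord between $m$ and $1$. Then $1/2\le t<1$. The line $1+t(\kappa-1)$ lies below $\mathsf L$ on $[m,1]$ and above it on $[1,\infty)$. Consequently

$$\frac{\kappa-1}{1+t(\kappa-1)}\le\log\kappa\qquad(\kappa\ge m).$$

Apply this to the eigenvalues of $K$, and use $t\ge1/2$ for the quadratic term. We obtain $\partial_t\Phi_t\ge\Phi_1$ pointwise. Thus

$$\mathbb E[e^{-\Phi_t}\Phi_1]\le-\mathcal Z'(t)\le0.\tag{B.1}$$

### B.3 The exceptional set and the upper bound

For $k>1$, the convex function $(1+t(\kappa-1))^k$ lies below its chord on $[m,M]$. Write that chord as $a_k(1+t_k(\kappa-1))$, where

$$a_k=p\,\mathsf L(m)^k+(1-p)(1+t(M-1))^k .$$

As $k\downarrow1$, we have $t_k\to t$ and $(\log a_k)/(k-1)\to\mathsf k(p\mathsf L(m))=c_+$. Fix $k$ with $0<t_k<1$ and $\log a_k<c(k-1)$. Then

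$$e^{-k\Phi_t}\le a_k^d\det(I+t_kD^2w)\,e^{C(|x|+\sqrt d)} .$$

Let $E=\{|\Phi_1-\theta|>\tau\}$. For large $d$, its complement meets the ball of radius $2\sqrt d$, so $|\theta|\le Cd$. Change variables by $y=x+t_k\nabla w$. Since $|y-x|\le2$ and $\int e^{C|y|}d\gamma_d\le e^{C\sqrt d+C^2/2}$, we get

$$\mathbb E\big[e^{-k\Phi_t}|\Phi_1-\theta|^k\big]\le a_k^de^{C\sqrt d}.$$

Hölder's inequality yields

$$\mathbb E\big[e^{-\Phi_t}|\Phi_1-\theta|\mathbf 1_E\big]\le\big(a_k^de^{C\sqrt d-c(k-1)d}\big)^{1/k}=o(1).$$

Together with (B.1) and $\mathcal Z(t)\ge1$, this gives $\theta\le\tau+o(1)$. Cauchy–Schwarz gives $g\le\theta+\tau+Cde^{-cd/2}$. Proposition 3 follows.

Finally, query $1+\lceil2e^{cd}\rceil$ independent Gaussian points. Accept if all values of $\Phi$ are within $1/8$ of the first. Exact potentials always pass. A unit Wasserstein error implies $g\ge1/2$ by (2). For large $d$, Proposition 3 then shows that each subsequent query causes rejection with probability greater than $e^{-cd}$, conditionally on the first. The acceptance probability is at most $e^{-2}$. This completes Theorem 2. □

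## C NOISY SUPPORT AND DESCENT

In Appendices C–D, $\lesssim$ hides a factor $P^C$ with universal $C$. Put $q=T(X)-\xi/\alpha$ and $f^\star(Y)=\mathbb E[q\mid Y]$. Completing the square shows that $f^\star$ minimizes $\mathcal Q$, and

$$G_\sigma=\Delta-d+\frac{\mathbb E|\xi|^2}{2\alpha}-\frac\alpha2\mathbb E|q-f^\star(Y)|^2.\tag{C.1}$$

By (7), the $L^4$ norms of $\xi$, $q$ and $f^\star(Y)$ are $\lesssim1/\sigma$.

### C.1 Comparison with every law

Let $\eta$ have finite energy, and let $S$ be its Brenier map from $\mu_\sigma$. Write $D_aS$ for the absolutely continuous part of its derivative, and put $R=S(Y)-T(X)$.

The Jacobian identity of McCann (1997) gives $\operatorname{Ent}(\eta)=\operatorname{Ent}(\mu_\sigma)-\mathbb E\log\det D_aS(Y)$, with the analogous identity for $T$. Nonnegativity of relative entropy gives $\operatorname{Ent}(\mu_\sigma)\ge\mathbb E\log\rho(Y)$. Concavity of $\log\det$ therefore yields

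$$\operatorname{Ent}(\eta)-\operatorname{Ent}(T_\#\mu)\ge-\Delta+d-\mathbb E\operatorname{tr}\big(K(X)^{-1}D_aS(Y)\big).$$

For almost every $x$, we have $S\in L^2(N(x,\sigma^2I))$. Integrate by parts against this Gaussian with expanding cutoffs. The singular part of $DS$ is positive semidefinite, so, as in [A, Lemma C.2],

$$\mathbb E\operatorname{tr}\big(K(X)^{-1}D_aS(Y)\big)\le\frac{\mathbb E[S(Y)\cdot K(X)^{-1}Z]}{\sigma}=\frac{\mathbb E[R\cdot K(X)^{-1}Z]}{\sigma}.$$

By convexity, and by evenness of $W$ applied with an independent copy of $(X,Z)$, the potential and interaction energies increase by at least

$$\mathbb E\Big[\nabla(V+W*T_\#\mu)(T(X))\cdot R+\frac\lambda2|R|^2\Big].$$

Adding independent noise to an optimal coupling gives $W_2^2(\eta,\mu_\sigma)\le W_2^2(\eta,\mu)+\sigma^2d$. Also $\mathbb E|T(X)-Y|^2=W_2^2(T_\#\mu,\mu)+\sigma^2d$. Thus

$$W_2^2(\eta,\mu)-W_2^2(T_\#\mu,\mu)\ge\mathbb E\big[2(T(X)-Y)\cdot R+|R|^2\big].$$

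Adding the contributions gives $\mathcal J(\eta)-\mathcal J(T_\#\mu)\ge\mathcal Q(S)-\Delta\ge-G_\sigma$. Hence $g\le G_\sigma$.

### C.2 Comparison with the residual

Define

$$\ell(f)=d+\mathbb E\big[(b(X)-K(X)^{-1}Z/\sigma)\cdot(f(Y)-T(X))\big].$$

Put $F(x)=\mathbb Ef(x+\sigma Z)$ and $v=F-T$. Split $f(Y)-T(X)$ into its conditional mean $v(X)$ and a centered part. Completing the square in the latter, and using $\alpha h\ge1$, gives

$$\mathcal Q(f)\ge\ell(f)+\frac\alpha2\|v\|^2_{L^2(\mu)}-\frac{\sigma^2d}{2h}.\tag{C.2}$$

For bounded $f$, the function $F$ is smooth and $DF(x)=\mathbb E[f(x+\sigma Z)Z^T]/\sigma$. Therefore

$$\ell(f)=\int\big[b\cdot v-\operatorname{tr}(K^{-1}Dv)\big]\,d\mu.\tag{C.3}$$

Under the hypotheses of [A, Theorem 1], we have $\rho^{-1}\operatorname{div}(\rho K^{-1})=r-b\in L^2(\mu)$ by [A, Lemma C.1]. Integration by parts gives $\ell(f)=\langle r,v\rangle$. Complete the square in (C.2), and use density of bounded functions in $L^2(\mu_\sigma)$. This proves the last assertion of Theorem 4.

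### C.3 Comparison with the true gap

If $g\ge1$, the upper bound in (9) follows from (C.1). Otherwise take $g_0\in(g,1]$. Put $A=g_0^{-1/4}/\sigma$ and $f=f^\star\mathbf 1_{\{|f^\star|\le A\}}$. The fourth-moment bound gives $\|f-f^\star\|_2\lesssim\sigma^{-2}/A$. Hence

$$|\ell(f)-\ell(f^\star)|\lesssim g_0^{1/4}/\sigma^2.$$

Set $B=A/\sigma\ge1$, so that $\|DF\|\le B$, and let $t=\sqrt{g_0}/(4PB)$. The map $H=T+tv$ has symmetrized Jacobian at least $I/(2P)$, so is a diffeomorphism. Moreover $\|K^{-1}Dv\|\le2PB$, and thus $t\|K^{-1}Dv\|\le1/2$. The logarithm series gives

$$-\log\det(I+tK^{-1}Dv)\le-t\operatorname{tr}(K^{-1}Dv)+d(2PBt)^2.$$

Bound the transport cost using the coupling $(X,H(X))$, and apply Taylor's inequality to $V$ and $W$. Since $\|v\|_2\lesssim B$, (C.3) yields

$$-g_0\le\mathcal J(H_\#\mu)-\mathcal J(T_\#\mu)\le t\ell(f)+P^Ct^2B^2.$$

Therefore $-\ell(f)\lesssim\sqrt{g_0}B=g_0^{1/4}/\sigma^2$. Apply (C.2) to $f^\star$ and let $g_0\downarrow g$. This completes Theorem 4. □

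## D BIAS AND VARIANCE OF THE AUDIT

### D.1 The bias is nonnegative

Let $L_i=\rho(Y-\sigma Z_i)/\rho_\sigma(Y)$. The law of $(Y,Z_1,\dots,Z_n)$ has density $L_1$ with respect to $\mathsf Q=\mu_\sigma\otimes\gamma_d^{\otimes n}$. When integrating a function symmetric in the $Z_i$, we may replace this density by $n^{-1}\sum_iL_i$. Since $w_i=L_i/\sum_jL_j$, any integrable $\psi_i=\psi(Y,Z_i)$ satisfies

$$\mathbb E\sum_iw_i\psi_i=\mathbb E\psi_1,\qquad \mathbb E\Big|\sum_iw_i\psi_i\Big|=\mathbb E_{\mathsf Q}\Big|\frac1n\sum_iL_i\psi_i\Big|.\tag{D.1}$$

These identities also hold conditionally on the interaction samples.

The force error $e=\hat\xi_1-\xi_1$ is centered given $(Y,Z_1)$, and $\mathbb E|e|^2\lesssim1/n$. Its contributions to the two squares in (C.1) cancel. Also

$$\sum_iw_i|\hat q_i-\bar q|^2=\sum_iw_i|\hat q_i-f^\star(Y)|^2-|\bar q-f^\star(Y)|^2.$$

It follows that

$$\mathbb E\Gamma=G_\sigma+\frac\alpha2\mathbb E|\bar q-f^\star(Y)|^2\ge g.\tag{D.2}$$

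Jensen's inequality, (D.1) and (7) give $\|\Gamma\|_2\lesssim\sigma^{-2}$. By Chebyshev's inequality, a mean of $P^C\sigma^{-4}\varepsilon^{-2}$ rounds is within $\varepsilon/4$ of $\mathbb E\Gamma$ with probability at least $3/4$. Taking the median of $O(\log(1/\beta))$ such means gives, with probability at least $1-\beta$,

$$\mathbb E\Gamma\le U\le\mathbb E\Gamma+\varepsilon/2.\tag{D.3}$$

This proves part 1 of Theorem 5.

### D.2 The bias is small for regular sources

Let $\mu$ be $\delta$-regular with reference density $\pi$, where $\delta\le1$, and take $\sigma\le1/(8P)$. Convexity gives $\pi(x)^2\le e^{4P|z|^2}\pi(x+z)\pi(x-z)$. Hence

$$\int\frac{\pi(x)^2}{\pi(x+z)}\,dx\le e^{4P|z|^2}.\tag{D.4}$$

By Jensen's and Pinsker's inequalities, $\mu$ and its translate by $z$ are within total variation distance $2\delta+\sqrt{2P}|z|$. With $\Lambda=\log(\rho(X)/\rho(Y))$, averaging over $z=\sigma Z$ gives $\mathbb E(1-e^{-\Lambda})_+\lesssim\delta+\sigma$. Now $\Lambda_+\le(1+\Lambda_+)(1-e^{-\Lambda})_+$ and $\|\Lambda\|_2\lesssim1$. Cauchy–Schwarz gives

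$$\Delta\lesssim\sqrt{\delta+\sigma}.\tag{D.5}$$

If the source were $\pi$, Jensen's inequality for $1/\pi_\sigma$ and (D.4) would give

$$\mathbb E_{\mathsf Q}L_1^2=\mathbb E\frac{\pi(X)}{\pi_\sigma(Y)}\le\mathbb Ee^{8P\sigma^2|Z|^2}\le2.$$

Replacing $\pi$ by $\mu$ changes both the joint law of $(Y,Z_1)$ and the product of its marginals by at most $\delta$ in total variation. For the actual source, Markov's inequality gives $\mathsf Q(L_1>A)\le1/A$. Applying Cauchy–Schwarz to this same event for the source $\pi$ therefore gives

$$\Pr(L_1>A)\le\delta+\sqrt{2(\delta+1/A)}.$$

Let $\zeta_i=q(Y,Z_i)-f^\star(Y)$, using the exact force, and let $\bar\zeta=\sum_iw_i\zeta_i$. Under $\mathsf Q$, the variables $L_i\zeta_i$ are independent and centered given $Y$. Split them at $L_i=A$, following Chatterjee & Diaconis (2018). A variance bound for the truncated part and Cauchy–Schwarz for the rest give

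$$\mathbb E|\bar\zeta|\le\|\zeta_1\|_2\Big(\sqrt{A/n}+2\sqrt{\Pr(L_1>A)}\Big)\lesssim\sigma^{-1}(n^{-1/6}+\delta^{1/4})$$

for $A=n^{2/3}$. Also $\mathbb E|\bar\zeta|^4\lesssim\sigma^{-4}$ by (D.1). Use $\mathbb E|\bar\zeta|^2\le(\mathbb E|\bar\zeta|)^{2/3}(\mathbb E|\bar\zeta|^4)^{1/3}$ and restore the force error. This yields

$$\mathbb E\Gamma-G_\sigma\lesssim\sigma^{-2}(n^{-1/9}+\delta^{1/6}).\tag{D.6}$$

Choose $\sigma$, then $1/n$, and then the thresholds for $\delta$ and $g$ to be sufficiently large fixed powers of $\varepsilon/P$. Theorem 4, (D.5) and (D.6) give $\mathbb E\Gamma\le\varepsilon/2$ in part 2, and $\mathbb E\Gamma\le\|r\|^2/(2\alpha)+\varepsilon/2$ in part 3. Now apply (D.3). A round costs $O(n^2d+nd^3)$ queries and operations, which completes Theorem 5. □

## E SUCCESSIVE STEPS

### E.1 Accurate outputs are regular

Let $\rho^\star$ be the density of $\nu^\star$, let $\nabla\psi$ be its Brenier map to $\mu$, and put $V_\star=V+W*\nu^\star$. Perturbing $\nu^\star$ by $\mathrm{Id}+t\phi$, with $\phi\in C_c^\infty$, gives the usual first-variation identity

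$$\nabla\rho^\star=\rho^\star\big[(\nabla\psi-y)/h-\nabla V_\star\big]\in L^1 .$$

On the convex interior $\Omega$ of the domain of $\psi$, it follows that $\rho^\star\propto\exp\{(\psi-|y|^2/2)/h-V_\star\}$. Since $\psi$ has an affine minorant, this density is bounded away from zero on bounded subsets of $\Omega$. It vanishes almost everywhere outside $\Omega$. A $W^{1,1}$ function cannot have such a jump, so $\Omega=\mathbb R^d$. Thus $\log\rho^\star+2P|y|^2$ is convex.

Let $\nu=T_\#\mu$ and let $\delta$ be its total variation distance from $\nu^\star$. Compare the mixture $(\nu+\nu^\star)/2$ with the average of the two objective values. Its entropy is smaller by at least $\delta^2/2$, by Pinsker's inequality. The potential term is linear, and the transport term is convex under mixtures. The interaction term exceeds its average by at most

$$\frac18\Big|\iint W(x-y)\,d(\nu-\nu^\star)(x)\,d(\nu-\nu^\star)(y)\Big|\le\frac P8W_2^2(\nu,\nu^\star)\le\frac{P^2g}{4}.$$

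Here we used two independent optimal couplings, the Hessian bound on $W$, and (2). Minimality gives $0\le g/2-\delta^2/2+P^2g/4$. Therefore $\delta\le P\sqrt g$.

### E.2 The error account

Write $\bar\rho_k=\bar\rho(kh)$ and $E_k=W_2(\mu_k,\bar\rho_k)$. Let $\nu_k^\star$ and $\mathcal J_k^\star$ be the exact minimizer and minimum for the source $\mu_k$. The integrated evolution variational inequality gives

$$W_2^2(\bar\rho_{k+1},\mu_k)\le E_k^2+2h[\mathcal F(\mu_k)-\mathcal F(\bar\rho_{k+1})].$$

Combine it with (2) at $\eta=\bar\rho_{k+1}$. We obtain $W_2^2(\bar\rho_{k+1},\nu_k^\star)\le E_k^2+a_k$, where

$$0\le a_k:=2h[\mathcal F(\mu_k)-\mathcal J_k^\star]\le2h[\mathcal F(\mu_k)-\mathcal F(\mu_{k+1})+g_k].$$

Another application of (2) gives $E_{k+1}\le\sqrt{E_k^2+a_k}+\sqrt{2hg_k}$. Since $E_0=0$, induction yields $E_N\le\sqrt{\sum_ka_k}+\sum_k\sqrt{2hg_k}$. The energies telescope, proving (10) and Proposition 6. □
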